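# Balanced Random Features and the Absence of Latent Heat in Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplex random features are optimal because the error of an *unnormalised* kernel estimate is convex in the Gram matrix of the frequencies. We show that this structure survives softmax normalisation if the features are *balanced*, meaning that their average loads are prescribed. For any number of features, the expected log-normaliser on Gaussian data is then concave in the Gram matrix. On any log-concave data in $\mathbb R^d$, the heat capacity is at most $d/2$, which is sharp. It follows that the simplex gives the best trade-off between attention score and information among all balanced nonnegative maps with at most $d+1$ features.

Spin glasses with symmetric couplings are automatically balanced. We deduce that the free energy of a centred Gaussian Ising spin glass is concave in the coupling variances on every finite hypergraph. We also deduce that **the Gaussian Edwards–Anderson model has bounded specific heat, and so no first-order transition in temperature, in every dimension**. Finally, the limiting free energy exists for mean-field models with arbitrary finite spin sets and non-convex interactions.

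## 1. Introduction

Positive random features approximate the softmax kernel using exponentials $e^{w_i^\top x}$ with frequencies $w_1,\dots,w_m\in\mathbb R^d$ (Choromanski et al., 2021). Reid et al. (2023) introduced *Simplex Random Features* (SimRFs) and proved that they minimise the mean square error among weight-independent geometrical couplings. Their proof writes the error through an *RF-conformity*, notes that it is convex in the inner products $w_i^\top w_j$, and applies Jensen's inequality. They ask what can be said rigorously about downstream tasks.

The obstacle is normalisation. In linear attention and kernel regression, a query $x$ acts only through a probability vector

$$p_i(x)=\frac{a_ie^{w_i^\top x+h_i}}{\sum_j a_je^{w_j^\top x+h_j}},\tag{1}$$

where $a$ is a fixed probability vector with positive entries and $h$ is a vector of biases. For Gaussian $x$, the expected logarithm of the denominator depends on the frequencies only through their Gram matrix. However, it is no longer a sum over pairs. It is the quenched free energy of a disordered system with $m$ states.

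In general it is not concave. Take $d=1$, uniform $a$, $h=0$ and frequencies $\sqrt t\,(1,1,1,1,-1)$. Up to a constant we get $\mathbb E\log\cosh(b+\sqrt t\,x)$ with $\tanh b=3/5$. Its second derivative at $t=0$ is $\frac12\operatorname{sech}^2(b)\,(3\tanh^2b-1)>0$. In this example the share of the data taken by each feature changes with $t$, which suggests holding the shares fixed.

**Definition 1.1.** The features (1) are *balanced* if $\mathbb E\,p(x)=a$. The ensemble is *homogeneous* if $a$ is uniform and the law of $(w_i^\top x)_{i\le m}$ is invariant under a transitive group of permutations of the indices.

Every ensemble can be balanced by a choice of $h$. This is the Sinkhorn normalisation used in doubly stochastic attention (Sander et al., 2022). Homogeneous ensembles are balanced by $h=0$. They include the regular simplex and the standard zero-field Ising spin glasses. We therefore ask: *does balance restore the convexity that makes the simplex optimal?*

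We prove that it does. Our contributions are as follows.

1. In Sec. 3 we state the concavity theorem and a sharp heat capacity bound. We deduce that the simplex is optimal among all balanced feature maps.
2. In Sec. 4 we present the tool behind these results, a Poincaré inequality for the variance under the softmax distribution.
3. In Sec. 5 we give the main applications, to spin glasses: concavity of the free energy in finite volume, bounded specific heat on any interaction graph, and existence of the thermodynamic limit without a convexity assumption.

All proofs are in Appendix A.

## 2. Related Work

**Couplings and the simplex.** Reid et al. (2025) treat the coupling of frequencies as an optimal transport problem. They observe that a lower kernel variance need not improve normalised attention. Mulgund (2026a; 2026b) proved that the simplex is extremal for maxima of Gaussian variables of equal variance, resolving the weak simplex conjecture. Those theorems compare a Gram matrix with the simplex. Ours describes the objective on the whole positive semidefinite cone.

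**Spin glasses.** The closest earlier result is due to Auffinger and Chen (2016). Confirming a conjecture of Guerra, they proved that the *limiting* free energy of the mixed $p$-spin model is concave in the squared inverse temperature. They deduced monotonicity of the limiting mean overlap and the absence of a first-order transition. Their proof uses the Parisi formula, which is unavailable at finite size and on lattices.

On lattices, Aizenman and Wehr (1990) showed that disorder rounds first-order transitions in dimension at most two. Nishimori (1981) bounded the specific heat in every dimension along the Nishimori line, which meets the symmetric model only at infinite temperature. We know of no earlier volume-independent bound at all temperatures in dimension three or more.

The thermodynamic limit argument of Guerra and Toninelli (2002) needs a convex covariance function. Beyond that case, limits have been identified for multi-species models with centred Ising spins (Chen, Issa and Mourrat, 2025) and for spherical vector spins (Chen, 2026).

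**Method.** We use the $L^2$ duality method of Hörmander (1965), in the form that proves the variance inequality of Brascamp and Lieb (1976). Raufi (2013) and Cordero-Erausquin (2019) extended this method to matrix weights satisfying a Nakano curvature condition. Theorem 4.1 is an inequality of their type. Its weight $\operatorname{diag}(p)-pp^\top$ is the real form of the Fubini–Study metric, whose Nakano semipositivity is classical. Our contribution is to apply this to Gibbs measures and to identify balance as the condition that makes it useful. We prove the inequality directly.

## 3. Balanced Random Features

For an integrable random score vector $Y\in\mathbb R^m$, define the *balanced log-normaliser*

$$\Psi[Y]=\min_{h\in\mathbb R^m}\Big\{\mathbb E\log\sum_i a_ie^{Y_i+h_i}-a^\top h\Big\}.\tag{2}$$

We write $\Psi(G)$ when $Y\sim\mathcal N(0,G)$. This is the case $Y_i=w_i^\top x$ with $x\sim\mathcal N(0,I_d)$ and $G_{ij}=w_i^\top w_j$.

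**Lemma 3.1 (Balancing).** *The minimiser in (2) exists and is unique up to adding a constant. It is characterised by $\mathbb Ep=a$, where $p_i\propto a_ie^{Y_i+h_i}$. Moreover,*

$$\Psi[Y]=\max_{\mathbb E\phi=a}\ \mathbb E\big[\phi^\top Y-\mathrm{KL}(\phi\,\|\,a)\big],\tag{3}$$

*where $\phi$ ranges over random probability vectors, and the only maximiser is the balanced $p$. For a homogeneous ensemble, $h=0$ is a minimiser.*

Throughout, $\langle\cdot\rangle$ and $\operatorname{Var}_x$ denote the mean and variance over an index $i\sim p(x)$, and $\mathbb E$ averages over $x$. We set

$$\bar w_i=w_i-\langle w\rangle,\qquad C(x)=\langle\bar w\bar w^\top\rangle .$$

### 3.1 Concavity and Softmax Conformity

**Theorem 3.2 (Concavity in the Gram matrix).** *For every $m$ and every $a$, the function $G\mapsto\Psi(G)$ is concave on the cone of positive semidefinite matrices.*

Now scale all frequencies by an inverse temperature $\beta>0$ and rebalance, obtaining features $p^\beta$. A normalised analogue of RF-conformity is the *softmax conformity*

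$$\varrho(\beta)=\mathbb E\sum_{i,j}p_i^\beta(x)\,p_j^\beta(x)\,w_i^\top w_j .$$

It measures the alignment of two frequencies selected by the same query. In a spin glass it is the mean overlap.

**Corollary 3.3 (Conformity increases with scale).** *For a homogeneous ensemble and $x\sim\mathcal N(0,I_d)$, $\varrho(\beta)$ is nondecreasing.*

### 3.2 Heat Capacity

Let $\psi(\beta)=\Psi[(\beta w_i^\top x)_i]$, and let $I(\beta)=\mathbb E\,\mathrm{KL}(p^\beta\|a)$ be the information that the selected index carries about $x$. The *heat capacity* is

$$\mathsf C(\beta)=\beta^2\psi''(\beta)=\beta I'(\beta).$$

**Theorem 3.4 (Half a unit of heat capacity per dimension).** *Let $x$ have any log-concave law on $\mathbb R^d$. For all $m$, $a$, frequencies and $\beta>0$,*

$$0\le\mathsf C(\beta)\le d/2,$$

*and $d/2$ is the best constant. If $x\sim\mathcal N(0,I_d)$, then also*

$$\mathsf C(\beta)\le\mathbb E\operatorname{tr}\big[C_\beta(I_d+2C_\beta)^{-1}\big],\tag{4}$$

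*where $C_\beta(x)$ is the covariance of $\beta w_i$ under $p^\beta(x)$.*

Reading the $w_i$ as keys, the entropy of balanced attention cannot collapse abruptly. Multiplying the logits by $s>1$ lowers the mean row entropy by at most $\frac d2\log s$, whatever the number and position of the keys. The rate $d/2$ is known asymptotically in entropic optimal transport between regular densities (Malamut and Sylvestre, 2023). Here it is an upper bound at every temperature, and one marginal is arbitrary.

### 3.3 SimRFs Among All Balanced Maps

Let $x,y\sim\mathcal N(0,I_d)$ be independent and let $a$ be uniform. Let $\phi$ be *any* measurable map from $\mathbb R^d$ to probability vectors with $\mathbb E\phi(x)=a$. Then $m\,\phi(x)^\top\phi(y)$ is a doubly stochastic attention kernel. The mean score that it retrieves and the information that it uses are

$$S(\phi)=\mathbb E\big[m\,\phi(x)^\top\phi(y)\;x^\top y\big],\qquad I(\phi)=\mathbb E\,\mathrm{KL}(\phi(x)\|a).$$

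**Theorem 3.5 (The simplex is optimal after normalisation).** *Let $2\le m\le d+1$ and $\lambda>0$. The maximum of $\frac\lambda2S(\phi)-I(\phi)$ is attained. Every maximiser has the form $\phi_i(x)\propto e^{w_i^\top x}$ almost everywhere, where the $w_i$ are the vertices of a centred regular simplex, possibly of radius zero.*

These are normalised SimRFs with a common norm. The exponential form, the equal norms and the equal angles are all conclusions of the theorem.

## 4. From Variances to Concavity: the Theory

Differentiating (2) twice produces a softmax variance. Rebalancing subtracts from the observable its best approximation by a vector that does not depend on $x$. For $u:\mathbb R^d\to\mathbb R^m$, we therefore study

$$\mathcal V(u)=\min_{z\in\mathbb R^m}\mathbb E\operatorname{Var}_x\big(u(x)-z\big).$$

In this section $h$ is arbitrary. Unless stated otherwise, $x$ has density $e^{-V}$ with $V$ smooth and convex on $\mathbb R^d$. For $B_1,\dots,B_m\in\mathbb R^d$, put

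$$Q_x(B)=\big\langle B^\top\nabla^2V(x)B\big\rangle+\frac12\sum_{i,j}p_ip_j\big(B_i^\top\bar w_j+B_j^\top\bar w_i\big)^2.\tag{5}$$

**Theorem 4.1 (Poincaré inequality for the softmax variance).** *If $u$ is smooth and $\mathbb E\operatorname{Var}_x(u)<\infty$, then*

$$\mathcal V(u)\le\mathbb E\sup_{B:\,\langle B\rangle=0}\big\{2\langle B^\top\nabla u\rangle-Q_x(B)\big\}.$$

*In particular, for $x\sim\mathcal N(0,I_d)$,*

$$\mathcal V(u)\le\sum_{k=1}^d\mathbb E\operatorname{Var}_x(\partial_ku).$$

The constant does not depend on $m$ or on the frequencies, however sharply $p(x)$ varies. The reason is that all terms produced by differentiating $p(x)$ combine into the square in (5). We only need linear observables.

**Lemma 4.2 (Linear observables).**

*(a) For any log-concave $x$ and $u_i=w_i^\top x$, we have $\mathcal V(u)\le d/2$.*

*(b) For $x\sim\mathcal N(0,I_d)$ and $u_i=w_i^\top Ax$ with $A$ symmetric,*

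$$\mathcal V(u)\le\mathbb E\operatorname{tr}(ACA)-2R(A),\qquad R(A)=\mathbb E\sum_{k,l}\frac{c_kc_l}{1+c_k+c_l}A_{kl}^2 .$$

*Here $c_k$ are the eigenvalues of $C(x)$, and $A_{kl}$ are the entries of $A$ in a corresponding orthonormal eigenbasis.*

In the second derivative of $\Psi$, Gaussian integration by parts cancels the term $\mathbb E\operatorname{tr}(ACA)$ exactly. What remains is at most $-R(A)/2$.

## 5. Applications to Spin Glasses

Let $\mathcal B$ be a finite family of nonempty subsets of $\{1,\dots,N\}$. For $\sigma\in\{\pm1\}^N$, set

$$\sigma_b=\prod_{i\in b}\sigma_i,\qquad H(\sigma)=\sum_{b\in\mathcal B}J_b\sigma_b,$$

where the couplings $J_b$ are independent and symmetric about zero. This is an ensemble with $m=2^N$ frequencies $w_\sigma=(\sigma_b)_{b\in\mathcal B}$ and data $x=J$. For each $\tau\in\{\pm1\}^N$, the gauge map $\sigma\mapsto\sigma\tau$ preserves the law of $H$. The ensemble is therefore homogeneous, and the balanced features are the usual Gibbs measure.

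### 5.1 Concavity in Finite Volume

**Theorem 5.1 (Concavity in the coupling variances).** *Let $J_b\sim\mathcal N(0,t_b)$ and $F(t)=\mathbb E\log\sum_\sigma e^{H(\sigma)}$. For every $N$ and $\mathcal B$:*

1. *$F$ is jointly concave in $t\in[0,\infty)^{\mathcal B}$.*
2. *Under the Gibbs measure proportional to $e^{\beta H}$, the mean overlap $\sum_bt_b\,\mathbb E\langle\sigma_b\rangle^2$ is nondecreasing in $\beta\ge0$.*
3. *As a function of the standard deviations $s_b=\sqrt{t_b}$, the free energy satisfies $0\preceq\nabla_s^2F\preceq I$.*

For example, the mean squared overlap of the Sherrington–Kirkpatrick model is monotone in $\beta$ at every $N$. Singletons $b$ allow centred Gaussian random fields.

### 5.2 No Latent Heat in Any Dimension

For these models, $\mathsf C(\beta)=\beta^2\,\mathbb E[\langle H^2\rangle-\langle H\rangle^2]$ is the usual disorder-averaged heat capacity.

**Theorem 5.2 (Bounded specific heat).** *Suppose the couplings are independent, symmetric and log-concave. Then $\mathsf C(\beta)\le|\mathcal B|/2$ for all $\beta>0$. For standard Gaussian couplings,*

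$$\frac{\mathsf C(\beta)}{|\mathcal B|}\le\min\left\{\frac{\beta^2}{1+2\beta^2},\ \frac{\operatorname{arsinh}(\sqrt2\,\beta)}{\sqrt{\pi(1+2\beta^2)}}\right\}.\tag{6}$$

*Consequently, consider the nearest-neighbour Edwards–Anderson model on $\mathbb Z^D$, for any $D\ge1$, with i.i.d. symmetric log-concave couplings. Its limiting free energy $f(\beta)=\lim N^{-1}\mathbb E\log\sum_\sigma e^{\beta H(\sigma)}$, taken along cubes, is continuously differentiable on $(0,\infty)$, and*

$$0\le f'(\beta_2)-f'(\beta_1)\le\frac D2\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)\qquad(0<\beta_1<\beta_2).$$

Thus the energy per site is a $\frac D2$-Lipschitz function of the temperature $T=1/\beta$. Any transition has zero latent heat, and the specific heat cannot diverge there. For Gaussian couplings, (6) also shows that the specific heat is $O(T\log(1/T))$ as $T\to0$, uniformly in the volume.

### 5.3 The Thermodynamic Limit Without Convexity

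Let $\Omega$ be a finite spin set with a prior $\eta$ of full support. For $1\le k\le P$, let $\Gamma_k$ be any covariance matrix indexed by $\Omega^k$. For each ordered $k$-tuple $\mathbf i$ of distinct sites, draw $g_{\mathbf i}\sim\mathcal N(0,\Gamma_k)$ independently, and set

$$H_N(\sigma)=\sum_{k=1}^PN^{-(k-1)/2}\sum_{\mathbf i}g_{\mathbf i}(\sigma_{i_1},\dots,\sigma_{i_k}),\qquad\sigma\in\Omega^N.$$

This includes Potts and vector spin glasses. With $\Omega=\{\pm1\}^2$, it includes the bipartite model in external fields. These models need not be homogeneous, so the proof uses Theorem 3.2 with non-uniform loads.

**Theorem 5.3 (Existence of the limit).** *The free energy*

$$f_N=\frac1N\,\mathbb E\log\sum_\sigma\eta^{\otimes N}(\sigma)e^{H_N(\sigma)}$$

*converges as $N\to\infty$.*

## 6. Conclusion

Once the feature loads are fixed, the Jensen argument behind SimRFs applies to the normalised softmax. It identifies the simplex as the best balanced feature map on Gaussian data. Gauge symmetry fixes the loads of a spin glass, so the same inequality gives concavity of its free energy and excludes latent heat in every dimension.

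Several questions remain open. Theorem 5.2 does not cover $\pm1$ couplings, which are not log-concave. Nor does it cover uniform external fields or biased couplings, which break homogeneity. Theorem 5.3 does not give a Parisi-type formula for the limit.

## Appendix A. Supplementary Proofs

The proofs appear in logical order. Log-concave laws have all moments, and every derivative of log-sum-exp of positive order is bounded. This justifies each differentiation under an expectation.

### A.1 Proof of Lemma 3.1 (Balancing)

The objective in (2) is unchanged when a constant is added to $h$. It is at least

$$\max_ih_i-a^\top h+\min_i(\log a_i+\mathbb EY_i),$$

so it is coercive on $\mathbf 1^\perp$. Its gradient is $\mathbb Ep-a$. Its Hessian $\mathbb E[\operatorname{diag}(p)-pp^\top]$ is positive definite on $\mathbf 1^\perp$. This gives existence, uniqueness and the characterisation.

For any probability vector $\phi$,

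$$\phi^\top(Y+h)-\mathrm{KL}(\phi\|a)=\log\sum_ia_ie^{Y_i+h_i}-\mathrm{KL}(\phi\|p).$$

Taking expectations with the balancing $h$ and $\mathbb E\phi=a$ gives (3) and its equality case. In the homogeneous case with $h=0$, transitivity makes all the $\mathbb Ep_i$ equal. $\square$

We record two further facts. First, $\Psi(G)$ is continuous, because

$$|\Psi(G)-\Psi(G')|\le\mathbb E\|(G^{1/2}-G'^{1/2})x\|_\infty\quad\text{for }x\sim\mathcal N(0,I_m).$$

Second, it is nondecreasing in the semidefinite order. Indeed, by Jensen's inequality, adding independent centred noise to $Y$ cannot decrease the objective in (2) for any $h$.

### A.2 Proof of Theorem 4.1 (Poincaré Inequality for the Softmax Variance)

Write $p_i(x)e^{-V(x)}=e^{-U_i(x)}$. Since $\nabla\log p_i=\bar w_i$, we have

$$\nabla^2U_i=\nabla^2V+C\quad\text{for every }i.$$

For $v\in C_c^\infty(\mathbb R^d;\mathbb R^m)$, define

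$$B_i=\nabla v_i-\langle\nabla v\rangle,\qquad(\mathcal Lv)_i=-e^{U_i}\operatorname{div}\big(e^{-U_i}B_i\big).$$

Since $\sum_ie^{-U_i}B_i=0$, we have $\langle\mathcal Lv\rangle=0$. Integration by parts then gives

$$\mathbb E\operatorname{Cov}_x(u,\mathcal Lv)=\mathbb E\langle B^\top\nabla u\rangle.\tag{7}$$

**Step 1: a lower bound for $\mathcal Lv$.** For smooth $U$, the adjoint of $\partial_k$ in $L^2(e^{-U})$ is $\delta_k=\partial_kU-\partial_k$, and $\partial_l\delta_k-\delta_k\partial_l=\partial_k\partial_lU$. Two integrations by parts give, for a smooth compactly supported vector field $X$,

$$\int\Big(\sum_k\delta_kX^k\Big)^2e^{-U}=\int\Big(X^\top\nabla^2U\,X+\sum_{k,l}\partial_lX^k\,\partial_kX^l\Big)e^{-U}.$$

Apply this with $U=U_i$ and $X=B_i$, and sum over $i$:

$$\mathbb E\operatorname{Var}_x(\mathcal Lv)=\mathbb E\Big\langle B^\top(\nabla^2V+C)B+\sum_{k,l}\partial_lB^k\,\partial_kB^l\Big\rangle.\tag{8}$$

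Using $\partial_lp_i=p_i\bar w_i^l$, we find $\partial_lB_i^k=(T_i)_{kl}-K_{kl}$, where

$$T_i=\nabla^2v_i-\langle\nabla^2v\rangle,\qquad K=\langle B\bar w^\top\rangle.$$

Each $T_i$ is symmetric, $\langle T\rangle=0$, and $K$ does not depend on $i$. The last term inside (8) therefore averages to $\langle\|T\|_F^2\rangle+\operatorname{tr}(K^2)$. Furthermore,

$$\begin{aligned}\langle B^\top CB\rangle+\operatorname{tr}(K^2)&=\sum_{i,j}p_ip_j\big[(B_i^\top\bar w_j)^2+(B_i^\top\bar w_j)(B_j^\top\bar w_i)\big]\\&=\frac12\sum_{i,j}p_ip_j\big(B_i^\top\bar w_j+B_j^\top\bar w_i\big)^2.\end{aligned}\tag{9}$$

Dropping $\langle\|T\|_F^2\rangle\ge0$, we obtain

$$\mathbb E\operatorname{Var}_x(\mathcal Lv)\ge\mathbb E\,Q_x(B).\tag{10}$$

**Step 2: the range of $\mathcal L$.** Identify vectors in $\mathbb R^m$ with their projections onto $\mathbf 1^\perp$, which does not affect variances. On $\mathbf 1^\perp$, the matrix

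$$M(x)=e^{-V(x)}\big(\operatorname{diag}(p)-pp^\top\big)$$

is smooth and positive definite. Let $\mathcal H$ be the Hilbert space of functions $f:\mathbb R^d\to\mathbf 1^\perp$ with norm

$$\|f\|^2=\int f^\top Mf=\mathbb E\operatorname{Var}_x(f).$$

The definition of $\mathcal L$ reads $M\mathcal Lv=-\sum_k\partial_k(M\partial_kv)$.

Suppose $f\in\mathcal H$ is orthogonal to every $\mathcal Lv$. Then $\sum_k\partial_k(M\partial_kf)=0$ in distributions. Equivalently, $\Delta f=-\sum_kM^{-1}(\partial_kM)\partial_kf$, so $f$ is smooth by local elliptic regularity. Test the equation against $\chi^2f$ with $\chi\in C_c^\infty$, and apply Cauchy–Schwarz:

$$\int\chi^2\sum_k(\partial_kf)^\top M\,\partial_kf\le4\int|\nabla\chi|^2f^\top Mf.$$

Take $\chi=1$ on the ball of radius $r$, with $|\nabla\chi|\le1/r$, and let $r\to\infty$. This shows that $f$ is constant.

Conversely, constants lie in $\mathcal H$ and are orthogonal to every $\mathcal Lv$ by (7). Hence the functions $\mathcal Lv$ are dense in the orthogonal complement of the constants.

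**Step 3: duality.** The quantity $\mathcal V(u)$ is the squared norm of the projection of $u$ onto that complement. By Step 2, (7) and (10),

$$\mathcal V(u)=\sup_v\big\{2(u,\mathcal Lv)_{\mathcal H}-\|\mathcal Lv\|^2\big\}\le\sup_v\mathbb E\big[2\langle B^\top\nabla u\rangle-Q_x(B)\big].$$

Bounding the integrand by its supremum over $B$ proves the theorem. In the Gaussian case $Q_x(B)\ge\langle|B|^2\rangle$, so that supremum is at most $\sum_k\operatorname{Var}_x(\partial_ku)$. $\square$

### A.3 Proof of Lemma 4.2 (Linear Observables)

First let $V$ be smooth with $\nabla^2V\succeq\kappa I_d$, where $\kappa\in\{0,1\}$. We have $\nabla u_i=Aw_i$. Fix $x$ and $B$ with $\langle B\rangle=0$, and work in an orthonormal eigenbasis of $C(x)$.

Let $K=\langle B\bar w^\top\rangle$. If $c_l=0$, then $\bar w^l=0$ and $K_{kl}=0$. So we may write $K_{kl}=c_lX_{kl}$ for some matrix $X$. The coordinates $\bar w^l$ are orthogonal under $p(x)$, with squared norms $c_l$. Bessel's inequality gives

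$$\langle(B^k)^2\rangle\ge\sum_lc_lX_{kl}^2 .$$

By (9),

$$Q_x(B)\ge\sum_k(\kappa+c_k)\langle(B^k)^2\rangle+\operatorname{tr}(K^2).$$

Combining these,

$$2\langle B^\top Aw\rangle-Q_x(B)\le\sum_{k,l}\Big[2c_lA_{kl}X_{kl}-\kappa c_lX_{kl}^2-\tfrac12c_kc_l(X_{kl}+X_{lk})^2\Big].\tag{11}$$

**(a)** Take $\kappa=0$ and $A=I_d$. The terms with $k\ne l$ are nonpositive. Each diagonal term equals $2y-2y^2\le\frac12$, where $y=c_kX_{kk}$. Theorem 4.1 gives $\mathcal V(u)\le d/2$.

For a general log-concave $x$, apply this to $x+\varepsilon g$ with $g$ an independent standard Gaussian vector. This has a smooth positive log-concave density. As $\varepsilon\to0$, the coefficients of the quadratic $z\mapsto\mathbb E\operatorname{Var}_x(u-z)$ converge. The limiting quadratic is strictly convex on $\mathbf 1^\perp$, so the minima converge too.

**(b)** Take $\kappa=1$. Completing the square and symmetrising in $k,l$, the right side of (11) becomes

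$$\operatorname{tr}(ACA)-\frac12\sum_{k,l}\Big[c_l(A_{kl}-X_{kl})^2+c_k(A_{kl}-X_{lk})^2+c_kc_l(X_{kl}+X_{lk})^2\Big].$$

The three quantities being squared add up to $2A_{kl}$. If $c_kc_l>0$, Cauchy–Schwarz bounds the bracket below by

$$\frac{4A_{kl}^2}{c_l^{-1}+c_k^{-1}+(c_kc_l)^{-1}}=\frac{4c_kc_lA_{kl}^2}{1+c_k+c_l}.$$

If $c_kc_l=0$, the last expression is zero and is again a lower bound. Now apply Theorem 4.1. $\square$

### A.4 Proof of Theorem 3.2 (Concavity in the Gram Matrix) and Corollary 3.3

Let $W$ have rows $w_i^\top$, let $A$ be symmetric, and put $G_t=W(I+tA)W^\top$ for small $|t|$. Let $h$ balance the features at $t=0$. Let $z$ attain $\mathcal V(u)$ for $u_i=w_i^\top Ax$. Using the biases $h-tz/2$ in (2) gives $\Psi(G_t)\le\varphi(t)$, where

$$\varphi(t)=\mathbb E\log\sum_ia_i\exp\!\Big(w_i^\top(I+tA)^{1/2}x+h_i-\tfrac t2z_i\Big)-a^\top\big(h-\tfrac t2z\big).$$

Equality holds at $t=0$. Since $(I+tA)^{1/2}=I+\frac t2A-\frac{t^2}8A^2+O(t^3)$,

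$$\varphi''(0)=\tfrac14\mathcal V(u)-\tfrac14\mathbb E\big[\langle w\rangle^\top A^2x\big].$$

The Jacobian of $x\mapsto\langle w\rangle$ is $C$. Gaussian integration by parts therefore gives $\mathbb E[\langle w\rangle^\top A^2x]=\mathbb E\operatorname{tr}(ACA)$. By Lemma 4.2(b),

$$\limsup_{t\to0}\frac{\Psi(G_t)+\Psi(G_{-t})-2\Psi(G_0)}{t^2}\le\varphi''(0)\le-\frac12R(A)\le0.\tag{12}$$

If $G_0$ is positive definite, take $W=G_0^{1/2}$. Every symmetric direction then has the form $WAW^\top$. So (12) holds at every point of every segment of positive definite matrices.

A continuous function on an interval with this property is concave. Indeed, after subtracting $\varepsilon t^2$, its difference from any chord cannot have an interior minimum, and we may let $\varepsilon\to0$. Continuity extends concavity to the closed cone.

For Corollary 3.3, homogeneity forces all $|w_i|$ to equal some $r$, and $h=0$ balances at every scale. Gaussian integration by parts gives

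$$\frac{d}{dt}\Psi(tG)=\frac12\big(r^2-\varrho(\sqrt t)\big).$$

The left side is nonincreasing by concavity. $\square$

### A.5 Proof of Theorem 3.4 (Half a Unit of Heat Capacity per Dimension)

By A.1 and the implicit function theorem, the balancing bias in $\mathbf 1^\perp$ is smooth in $\beta$. Differentiating the minimum in (2) twice gives

$$\psi'(\beta)=\mathbb E\langle w^\top x\rangle,\qquad\psi''(\beta)=\min_z\mathbb E\operatorname{Var}_x(w^\top x-z),$$

with averages taken under $p^\beta$. By (3), $I=\beta\psi'-\psi$, so $\beta I'=\beta^2\psi''$ as claimed in Sec. 3.2.

Now apply Lemma 4.2 to the frequencies $\beta w_i$. Part (a) gives $\mathsf C\le d/2$. Part (b) with $A=I_d$ gives (4), because $c-\frac{2c^2}{1+2c}=\frac c{1+2c}$.

**Sharpness.** Let $x\sim\mathcal N(0,I_d)$. For a law $\nu$ on $\mathbb R^d$ with finite second moment, define

$$\psi_\nu(\beta)=\sup\{\beta\,\mathbb E\,w^\top x-\mathsf I(w;x)\}.$$

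Here the supremum is over couplings with $w\sim\nu$, and $\mathsf I$ is mutual information. By (3), this equals $\psi$ when $\nu=\sum_ia_i\delta_{w_i}$ with distinct $w_i$.

Given such a coupling, draw $w'\sim\nu'$ from $w$ through an optimal quadratic coupling, conditionally independently of $x$. Data processing and Cauchy–Schwarz give $|\psi_\nu-\psi_{\nu'}|\le\beta\sqrt d\,W_2(\nu,\nu')$, where $W_2$ is the Wasserstein distance.

Suppose $\mathsf C\le c$ for all finite ensembles. Then $\psi_\nu+c\log\beta$ is concave for every finitely supported $\nu$, and hence also for $\nu=\mathcal N(0,I_d)$. For this $\nu$, put $r=\mathbb E\,w^\top x/d$. The maximum-entropy bound for $x-rw$ gives $\mathsf I(w;x)\ge-\frac d2\log(1-r^2)$, with equality for the isotropic Gaussian coupling. Thus

$$\psi_\nu(\beta)=d\max_{|r|<1}\Big\{\beta r+\tfrac12\log(1-r^2)\Big\}=d\beta-\tfrac d2\log\beta+O(1)\qquad(\beta\to\infty).$$

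The concave function $\psi_\nu+c\log\beta-d\beta$ is $o(\beta)$, so it is nondecreasing. This forces $c\ge d/2$. $\square$

### A.6 Proof of Theorem 3.5 (The Simplex Is Optimal After Normalisation)

Put $b_i=\mathbb E[\phi_i(x)x]$, so that $\sum_ib_i=0$ and $S(\phi)=m\sum_i|b_i|^2$. Then

$$\frac\lambda2S(\phi)=\max_{w_1,\dots,w_m}\sum_i\Big(w_i^\top b_i-\frac{|w_i|^2}{2\lambda m}\Big),$$

with maximiser $w_i=\lambda mb_i$. Exchange the two maximisations and use (3). The problem becomes that of maximising

$$\Psi(G)-\frac{\operatorname{tr}G}{2\lambda m}$$

over Gram matrices of rank at most $d$. A maximum exists, because $\Psi$ is continuous and $\Psi(G)\le\mathbb E\max_iY_i\le\sqrt{\operatorname{tr}G}$.

Let $\phi$ be a maximiser. Then the Gram matrix $G$ of $w_i=\lambda mb_i$ is a maximiser with $G\mathbf 1=0$. By Lemma 3.1, $\phi$ is the balanced softmax for these frequencies.

Consider the convex hull of the relabellings of $G$. Every matrix in it has the same trace as $G$ and rank at most $m-1\le d$. By Theorem 3.2 they are all maximisers, so $\Psi$ is constant on the hull. The average of the relabellings is $\bar G=c(I-\mathbf 1\mathbf 1^\top/m)$ for some $c\ge0$. The hull contains $\bar G+t(G-\bar G)$ for all small $t$ of either sign.

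If $c=0$, then $G=0$. Otherwise, write $\bar G=WW^\top$ with $W\in\mathbb R^{m\times(m-1)}$, and $G-\bar G=WAW^\top$ with $A$ symmetric. The rows of $W$ affinely span $\mathbb R^{m-1}$, so $C(x)$ is positive definite. Hence $R(A)>0$ unless $A=0$. Since $\Psi$ is constant along this segment, (12) forces $A=0$.

Thus $G=\bar G$ is the Gram matrix of a centred regular simplex. This ensemble is homogeneous, so its biases vanish. $\square$

### A.7 Proofs of Theorems 5.1 and 5.2 (Ising Spin Glasses)

**Theorem 5.1.** The covariance $G(t)_{\sigma\tau}=\sum_bt_b\sigma_b\tau_b$ is linear in $t$. Homogeneity gives $F(t)=\Psi(G(t))+N\log2$. Part 1 is therefore Theorem 3.2. Part 2 is Corollary 3.3 for $w_\sigma=(\sqrt{t_b}\,\sigma_b)_b$.

For part 3, $F$ is convex in $s$ because log-sum-exp is convex. Gaussian integration by parts gives $2\,\partial F/\partial t_b=1-\mathbb E\langle\sigma_b\rangle^2\le1$. Therefore

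$$\nabla_s^2F=4\operatorname{diag}(s)\,\nabla_t^2F\,\operatorname{diag}(s)+2\operatorname{diag}(\nabla_tF)\preceq I.\qquad\square$$

**Theorem 5.2.** The vector $J$ is log-concave on $\mathbb R^{\mathcal B}$, so Theorem 3.4 gives $\mathsf C\le|\mathcal B|/2$.

For Gaussian couplings we use (4). The function $c\mapsto c/(1+2c)$ is concave, and the diagonal of a symmetric matrix is a doubly stochastic average of its eigenvalues. Hence

$$\mathsf C(\beta)\le\sum_b\mathbb E\frac{\beta^2v_b}{1+2\beta^2v_b},\qquad v_b=1-\langle\sigma_b\rangle^2 .$$

Using $v_b\le1$ gives the first bound in (6).

For the second, write $\langle\sigma_b\rangle=\tanh(\beta J_b+\theta_b)$, where $\theta_b$ depends only on the other couplings. The density of $\beta J_b$ is at most $1/(\beta\sqrt{2\pi})$. So each summand is at most

$$\frac1{\beta\sqrt{2\pi}}\int_{\mathbb R}\frac{\beta^2\,dy}{\cosh^2y+2\beta^2}=\frac{\operatorname{arsinh}(\sqrt2\,\beta)}{\sqrt{\pi(1+2\beta^2)}},$$

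where the integral is evaluated by substituting $\tanh y$.

Now consider cubes in $\mathbb Z^D$. The limit $f$ exists by the usual subdivision argument, since deleting a bond changes the log-partition function by at most $\beta|J_b|$. A cube with $N$ sites has at most $DN$ bonds. Its free energy per site therefore has second derivative in $[0,D/(2\beta^2)]$.

The first derivatives are thus locally equi-Lipschitz on $(0,\infty)$, and they are bounded by $D\,\mathbb E|J_b|$. By Arzelà–Ascoli, $f$ is continuously differentiable and they converge to $f'$. Integrating the bound on the second derivative completes the proof. $\square$

### A.8 Proof of Theorem 5.3 (Existence of the Limit)

Let $\operatorname{dist}$ denote Hamming distance. Each site lies in at most $kN^{k-1}$ ordered $k$-tuples. So there is a constant $c$, independent of $N$, such that

$$\operatorname{Var}H_N(\sigma)\le cN,\qquad\operatorname{Var}\big(H_N(\sigma)-H_N(\tau)\big)\le c\operatorname{dist}(\sigma,\tau).$$

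For a law $\nu$ on $\Omega^N$, let $\Psi_N(\nu)$ be (2) with scores $H_N$ and loads $\nu$, restricted to the support of $\nu$. By (3),

$$\Psi_N(\nu)=\max\{\mathbb EH_N(\sigma)-\mathsf I(\sigma;H_N):\sigma\sim\nu\},\tag{13}$$

where the maximum is over couplings of $\sigma$ with $H_N$. The independent coupling gives $\Psi_N(\nu)\ge0$. Taking $h=0$ in (2) and using Jensen's inequality gives $\Psi_N(\nu)\le cN/2$.

**Step 1: continuity in the loads.** Suppose $\nu$ and $\nu'$ have a coupling with mean distance at most $\varepsilon N$. Take $\sigma$ optimal in (13). Draw $\tau\sim\nu'$ from $\sigma$ through this coupling, conditionally independently of $H_N$. Then $\mathsf I(\tau;H_N)\le\mathsf I(\sigma;H_N)$.

For $\theta>0$ and any fixed pair $(\sigma,\tau)$, the variable

$$\theta\big(H_N(\sigma)-H_N(\tau)\big)-\tfrac12\theta^2c\operatorname{dist}(\sigma,\tau)$$

has exponential moment at most one. Its expected maximum over all pairs is therefore at most $2N\log|\Omega|$. Evaluate it at our random pair and take $\theta=\varepsilon^{-1/2}$. Exchanging the roles of $\nu$ and $\nu'$ as well, we get

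$$|\Psi_N(\nu)-\Psi_N(\nu')|\le\big(2\log|\Omega|+\tfrac c2\big)N\sqrt\varepsilon.\tag{14}$$

**Step 2: product loads.** For a law $\pi$ on $\Omega$, set $\psi_N(\pi)=\Psi_N(\pi^{\otimes N})/N$. Fix $P\le n\le N$ and put $\ell=\lfloor N/n\rfloor$. Let $G'$ be the covariance, on $\Omega^N$, of a sum of $\ell$ independent copies of $H_n$ on disjoint blocks of $n$ sites.

Use the loads $\pi^{\otimes N}$. Coupling each block optimally and independently, and drawing any remaining spins independently, gives

$$\Psi(G')\ge\ell n\,\psi_n(\pi).$$

Permuting the sites preserves the loads, so it leaves $\Psi(G')$ unchanged. Let $\bar G$ be the average of $G'$ over all site permutations. Theorem 3.2 gives $\Psi(\bar G)\ge\Psi(G')$.

Write $(n)_k=n(n-1)\cdots(n-k+1)$. In $\bar G$, the covariance $\Gamma_k$ on each ordered $k$-tuple of distinct sites has coefficient

$$n^{1-k}\,\frac{\ell\,(n)_k}{(N)_k}\le N^{1-k}.$$

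The inequality holds because $\ell n\le N$ and $(n)_k/n^k\le(N)_k/N^k$. So $\bar G$ is dominated by the covariance of $H_N$ in the semidefinite order. Monotonicity of $\Psi$ yields

$$\psi_N(\pi)\ge\frac{\ell n}N\,\psi_n(\pi).$$

It follows that $\psi_N(\pi)\to\psi_\infty(\pi):=\sup_{n\ge P}\psi_n(\pi)$. By (14), the functions $\psi_N$ are uniformly $\frac12$-Hölder in total variation distance. The convergence is therefore uniform, and $\psi_\infty$ is continuous.

**Step 3: removing the balance.** Let $T_\pi$ be the set of configurations with empirical law $\pi$. At most $(N+1)^{|\Omega|}$ of these sets are nonempty. For each nonempty one,

$$\log\eta^{\otimes N}(T_\pi)=-N\,\mathrm{KL}(\pi\|\eta)+O(\log N),$$

uniformly in $\pi$. Let $\nu_\pi$ be the uniform law on $T_\pi$, and put

$$L_\pi=\log\sum_\sigma\nu_\pi(\sigma)e^{H_N(\sigma)}.$$

Site permutations act transitively on $T_\pi$ and preserve the law of $H_N$. So $\mathbb EL_\pi=\Psi_N(\nu_\pi)$ by Lemma 3.1.

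Draw a configuration from $\pi^{\otimes N}$ and replace it by a uniformly chosen nearest point of $T_\pi$. By permutation symmetry, the result has law $\nu_\pi$. The number of changed sites is $N$ times the total variation distance between the empirical law and $\pi$. Its mean is at most $\frac12\sqrt{|\Omega|N}$. By (14),

$$\mathbb EL_\pi=N\psi_N(\pi)+O(N^{3/4}).$$

Each $L_\pi$ is a $\sqrt{cN}$-Lipschitz function of independent standard Gaussians. Gaussian concentration over the polynomially many classes gives $\mathbb E\max_\pi|L_\pi-\mathbb EL_\pi|=O(\sqrt{N\log N})$. The partition function equals $\sum_\pi\eta^{\otimes N}(T_\pi)e^{L_\pi}$, so

$$f_N=\max_{\pi:\,T_\pi\neq\emptyset}\{\psi_N(\pi)-\mathrm{KL}(\pi\|\eta)\}+O(N^{-1/4}).$$

The empirical laws become dense among laws on $\Omega$ as $N\to\infty$. By Step 2, $f_N$ converges to $\max_\pi\{\psi_\infty(\pi)-\mathrm{KL}(\pi\|\eta)\}$. $\square$
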